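# Asymptotic performance of PCA for high-dimensional data with general noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of Principal Component Analysis (PCA) in high dimensions is usually predicted from formulas derived for white noise. Hong, Balzano and Fessler extended these formulas to noise that is white within each sample and takes finitely many variances across samples. They showed that, in this family, equal variances are best. This paper treats general noise: independent samples from $o(n)$ arbitrary distributions, arbitrary entrywise variance profiles, and Gaussian noise correlated across both features and samples. For an isotropically drawn subspace, we show that asymptotic recovery is the white noise formula at an effective variance, divided by a penalty. The effective variance is the average variance plus the Stieltjes transform of a positive measure, whose mass is an explicit index of heterogeneity. It follows that white Gaussian noise is the best case for PCA among all such noise of the same average variance. We also bound the loss caused by heterogeneity, and we show that the condition of $o(n)$ distributions cannot be relaxed.

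## 1. Introduction

Principal Component Analysis (PCA) estimates a low-dimensional subspace from noisy samples. When the noise is white, its high-dimensional accuracy depends on the noise only through the variance. This paper determines how that prediction changes when the noise is not white.

Given samples $y_1,\dots,y_n\in\mathbb C^d$, form the singular value decomposition
$$Y=n^{-1/2}(y_1,\dots,y_n)=\sum_l\hat\theta_l\hat u_l\hat v_l^*,\qquad \hat\theta_1\ge\hat\theta_2\ge\cdots .$$
The $\hat u_l$ are the principal components, the $\hat\theta_l$ are the PCA amplitudes, and the $\hat v_l$ are the normalized score vectors. We ask how well they recover the subspace, amplitudes and coefficients of an underlying signal.

### 1.1. High-dimensional data with general noise

Noise departs from whiteness in several ways at once. In count data the variance changes from entry to entry. In pooled data each source has its own noise covariance, and the coordinates of a sample may depend on each other nonlinearly. In time series the samples themselves are correlated. The law of such noise is rarely known, so it is useful to have statements about PCA that depend only on a few summaries of it.

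### 1.2. Contributions of this paper

Hong, Balzano and Fessler [12] consider noise vectors $\eta_j\varepsilon_j$, where $\varepsilon_j$ has iid entries and $\eta_j$ takes finitely many values. Their Theorem 1 gives the limiting recovery of PCA. Their Theorem 2 shows that equal variances are optimal for a fixed average variance $\bar\sigma^2$. We improve both results.

Theorem 1 gives the limiting recovery for general noise. Its main assertion is that the noise acts on PCA through an effective variance
$$s(\lambda)=\bar\sigma^2+\int\frac{\omega(dt)}{\lambda-t},$$
where $\omega$ is a *positive* measure. The mass $\kappa$ of $\omega$ is the variance of the noise level across features, plus $d/n$ times its variance across samples.

Theorem 2 deduces that none of these noise laws is better for PCA than white Gaussian noise of variance $\bar\sigma^2$. It gives a strictly smaller explicit bound whenever $\kappa>0$, so it is stronger than the bound in [12] even for the model studied there. For iid samples we assume only that the noise energy does not concentrate in a vanishing fraction of the directions or of the samples.

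### 1.3. Relationship to previous works

The white noise formulas appear in [17] and [7]. Benaych-Georges and Nadakuditi [7] express the recovery of an isotropic signal through the limiting noise spectrum. Our limits are a form of their formula, which we rederive in Section 4.5 without assuming that the noise norm converges. Their formula holds for any spectrum and does not by itself give a comparison with white noise. Indeed, some spectra are better than white (Section 3.3). The new ingredient here is the positivity of $\omega$, a constraint on the spectra that our noise models can produce. In the language of [6], $s$ is the rectangular $R$-transform divided by its argument, viewed as a function of the spectral variable.

Later work extends [12] to weighted PCA [13], to featurewise heteroscedasticity [14], and to separable covariance models [8]. For heterogeneous variances, [19] and [5] propose modified estimators, [15] proves perturbation bounds, and [9] studies the phase transition of a symmetric model. Bandeira, Cipolloni, Schröder and van Handel [4] recover the classical transition for very general isotropic noise, which corresponds to $\kappa=0$ here. We are not aware of an earlier proof that white noise is optimal over general variance profiles or general noise distributions.

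We use a matrix fixed point equation for the resolvent as a tool and claim no novelty for that step. Equations of this kind, and leave-one-out proofs of them, appear in [11, 16, 18]. We prove the version needed for independent samples and quote [3, 10] for correlated Gaussian noise. Taking the imaginary part of such an equation is a standard device; see [1].

### 1.4. Organization of the paper

Section 2 gives the model and the two theorems. Section 3 examines the role of the parameters and of the assumptions. The proofs occupy Sections 4 and 5, and Section 6 lists remaining questions.

## 2. Main results

### 2.1. Model for data with general noise

Let $n/d\to c\in(0,\infty)$ and put $\gamma=1/c$. The samples, real or complex, are
$$y_j=U\Theta z_j+\xi_j,\qquad j=1,\dots,n.$$
The matrix $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_k)$ is fixed, with $\theta_1\ge\dots\ge\theta_k>0$. The following three objects are independent:

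- $U=(u_1,\dots,u_k)$, a uniformly distributed orthonormal frame;
- the coefficient vectors $z_j$, whose entries are iid from a fixed law with mean zero, variance one and finite eighth moment;
- the noise $(\xi_1,\dots,\xi_n)$, which has mean zero and finite second moments.

Put $x_j=\xi_j/\sqrt n$, $X=(x_1,\dots,x_n)$ and $V=(v_1,\dots,v_k)=n^{-1/2}(z_1,\dots,z_n)^*$. Then $Y=U\Theta V^*+X$.

The noise law may depend on $n$. It satisfies **one** of the following conditions.

- **(N1)** The $\xi_j$ are independent and have $L=o(n)$ distinct distributions.
- **(N2)** The $\xi_j$ are independent and, for some $p>2$, $\mathbb E|w^*\xi_j|^p$ is bounded uniformly in $n$, $j$ and unit $w\in\mathbb C^d$.
- **(N3)** The $nd$ entries of $(\xi_1,\dots,\xi_n)$ are jointly Gaussian, their covariance matrix has norm $o(n)$, and $\|\mathbb EX^*X\|$ is bounded.

For a random $n\times n$ matrix $C$, let $\mathcal P(C)$ be its diagonal part under (N1) or (N2), and its expectation under (N3). Define
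$$\Sigma=\mathbb EXX^*,\qquad T=\frac nd\,\mathcal P(X^*X).$$
Thus $\Sigma$ is the average noise covariance. For independent samples, $T=\operatorname{diag}(\|\xi_j\|^2/d)$ lists their noise levels. Let $\nu_n$ be the mean eigenvalue distribution of $T$. Its mean is $d^{-1}\operatorname{tr}\Sigma$. We assume throughout that
$$\|\Sigma\|\le K,\qquad d^{-1}\operatorname{tr}\Sigma\to\bar\sigma^2>0,\qquad \nu_n\to\nu\ \text{weakly},\qquad \int t\,\nu(dt)=\bar\sigma^2. \tag{1}$$
These conditions keep the noise energy from concentrating in a few directions or a few samples. The *heterogeneity* is
$$\kappa=\lim_{n\to\infty}\frac1d\operatorname{tr}(\Sigma-\bar\sigma^2I)^2+\gamma\operatorname{Var}(\nu)\in[0,\infty]. \tag{2}$$
We assume that the limit in (2) exists, as it always does along a subsequence.

**Remark 1.** If the noise law is invariant under rotations, then $U$ may be deterministic, as in [12]. Rotating the data by an independent Haar matrix reduces that case to ours.

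**Remark 2.** Noise with independent entries and bounded moments of some order $p>2$ satisfies (N2), by Rosenthal's inequality. Its variance profile is arbitrary. In this case $\kappa$ is the limiting variance of the row averages of the profile, plus $\gamma$ times that of the column averages.

### 2.2. Simplified expressions for asymptotic recovery

For white noise of variance $s$, the limiting squared amplitude above the phase transition, the subspace recovery and the coefficient recovery are
$$f_\theta(s)=\frac{(\theta^2+s)(\theta^2+\gamma s)}{\theta^2},\qquad
a_\theta(s)=\frac{(1-\gamma s^2/\theta^4)_+}{1+\gamma s/\theta^2},\qquad
\tilde a_\theta(s)=\frac{(1-\gamma s^2/\theta^4)_+}{1+s/\theta^2}.$$

Let $\mu_n$ be the mean eigenvalue distribution of $XX^*$. These measures have means at most $K$, so they are tight. Given a weak limit $\mu$, let $b\le\infty$ be the supremum of its support. For $\lambda\notin[0,b]$ define
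$$h(\lambda)=\int\frac{t\,\mu(dt)}{\lambda-t},\qquad g(\lambda)=\frac{\lambda}{\{1+h(\lambda)\}\{1+\gamma h(\lambda)\}},\qquad s(\lambda)=g(\lambda)h(\lambda). \tag{3}$$
If $b<\infty$, then $g'>0$ on $(b,\infty)$ and $g(\infty)=\infty$. In that case put $\bar\theta^2=g(b^+)$, and for $\theta_i>\bar\theta$ let $\rho_i>b$ solve $g(\rho_i)=\theta_i^2$. If $b=\infty$, put $\bar\theta=\infty$.

General noise may have outlying singular values of its own. We therefore also measure recovery by the first $m$ components together:
$$\mathcal R_i(m)=\sum_{l\le m}|\langle\hat u_l,u_i\rangle|^2,\qquad \tilde{\mathcal R}_i(m)=\sum_{l\le m}|\langle\hat v_l,v_i\rangle|^2 .$$
All limits of random quantities below are almost sure.

**Theorem 1 (Recovery of individual components).** *Suppose that $\mu_n\to\mu$ weakly.*

*(a) If $b<\infty$, then $\kappa<\infty$ and there is a positive measure $\omega$ on $[0,b]$, of total mass $\kappa$, such that*
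$$s(\lambda)=\bar\sigma^2+\int\frac{\omega(dt)}{\lambda-t}. \tag{4}$$

*(b) If $\theta_i>\bar\theta$, put $s_i=s(\rho_i)$ and*
$$\Delta_i=1+f_{\theta_i}'(s_i)\int\frac{\omega(dt)}{(\rho_i-t)^2},\qquad r_i=\frac{a_{\theta_i}(s_i)}{\Delta_i},\qquad \tilde r_i=\frac{\tilde a_{\theta_i}(s_i)}{\Delta_i}. \tag{5}$$
*Then $\rho_i=f_{\theta_i}(s_i)$, and for some deterministic $m=o(d)$ we have $\mathcal R_i(m)\to r_i$ and $\tilde{\mathcal R}_i(m)\to\tilde r_i$. If also $\limsup\|X\|^2<\rho_i$, then $\hat\theta_i^2\to\rho_i$ and, with $J=\{j:\theta_j=\theta_i\}$,*
$$\sum_{j\in J}|\langle\hat u_i,u_j\rangle|^2\to r_i,\qquad \sum_{j\in J}|\langle\hat v_i,v_j\rangle|^2\to\tilde r_i,\qquad \sum_{j\in J}\langle\hat u_i,u_j\rangle\overline{\langle\hat v_i,v_j\rangle}\to\sqrt{r_i\tilde r_i}, \tag{6}$$
*while $\langle\hat u_i,u_j\rangle\to0$ and $\langle\hat v_i,v_j\rangle\to0$ for $j\notin J$.*

*(c) If $\theta_i<\bar\theta$, then $\mathcal R_i(m)\to0$ and $\tilde{\mathcal R}_i(m)\to0$ for every $m=o(d)$.*

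*(d) If $\theta_i\le\bar\theta$ and $\|X\|^2\to b<\infty$, then $\hat\theta_i^2\to b$. Moreover $\langle\hat u_i,u_j\rangle\to0$ and $\langle\hat v_i,v_j\rangle\to0$ whenever $\theta_j\ne\bar\theta$, and for every $j$ if $g'(b^+)=\infty$.*

Section 4 contains the proof. Since $\omega$ is positive, heterogeneity harms PCA in two ways: it makes $s_i>\bar\sigma^2$, and it makes $\Delta_i>1$.

### 2.3. Samplewise heteroscedastic noise as a special case

The model of [12], with variances $\sigma_\ell^2$ in proportions $p_\ell>0$, satisfies (N1) with $\kappa=c^{-1}\sum_\ell p_\ell(\sigma_\ell^2-\bar\sigma^2)^2$. The functions $D$ and $\psi$ in Section 5 of [12], evaluated at $\sqrt\lambda$, equal $1/g(\lambda)$ and $cg(\lambda)+s(\lambda)$. Their root is therefore $\beta_i=c\theta_i^2+s_i$, and $r_i$ is their expression $A(\beta_i)/\{\beta_iB_i'(\beta_i)\}$.

That section also shows that $\|X\|^2\to b$, and that $D$ is finite with infinite slope at the edge. Hence $g'(b^+)=\infty$, and part (d) gives Conjecture 1 of [12]. Related results below the transition appear in [17, 7, 8].

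### 2.4. Importance of homoscedasticity

Suppose that $\kappa<\infty$. For $\theta>0$, let $s_*(\theta)$ be the unique solution $s\ge\bar\sigma^2$ of the cubic equation
$$(s-\bar\sigma^2)f_\theta(s)=\kappa,\qquad\text{and put}\qquad \Delta_*(\theta)=1+\frac{\kappa f_\theta'\{s_*(\theta)\}}{f_\theta\{s_*(\theta)\}^2}. \tag{7}$$
These quantities depend on the noise only through $\bar\sigma^2$ and $\kappa$. The next result assumes nothing about $\|X\|$ or about the convergence of $\mu_n$.

**Theorem 2 (Bounds on asymptotic recovery).** *If $\kappa<\infty$, then for every $i\le k$ and every $m=o(d)$,*
$$\limsup\mathcal R_i(m)\le\frac{a_{\theta_i}\{s_*(\theta_i)\}}{\Delta_*(\theta_i)},\qquad \limsup\tilde{\mathcal R}_i(m)\le\frac{\tilde a_{\theta_i}\{s_*(\theta_i)\}}{\Delta_*(\theta_i)}, \tag{8}$$
$$\liminf\hat\theta_i^2\ge\min_{\theta\ge\theta_i}f_\theta\{s_*(\theta)\}. \tag{9}$$
*If $\kappa=\infty$, then both recoveries tend to zero and $\hat\theta_i\to\infty$.*

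The proof is in Section 5.

**Corollary 1 (White noise is best).** *Among all noise in Section 2.1 with average variance $\bar\sigma^2$, white Gaussian noise maximizes the asymptotic subspace and coefficient recovery and minimizes the asymptotic PCA amplitudes. If $\kappa>0$ and $c\theta_i^4>\bar\sigma^4$, all three comparisons are strict. If $\kappa=0$ and (N2) or (N3) holds, the white noise recoveries are attained for some $m=o(d)$.*

*Proof.* For $\kappa=0$ we have $s_*=\bar\sigma^2$ and $\Delta_*=1$, so the right sides of (8) and (9) are the white noise limits. For $\kappa>0$ we have $s_*>\bar\sigma^2$ and $\Delta_*>1$, which gives strictness.

Under (N2) or (N3), Section 4.4 proves (4) without assuming $b<\infty$. If $\kappa=0$, every limit $\mu$ then satisfies $\lambda h=\bar\sigma^2(1+h)(1+\gamma h)$. This is the Marchenko–Pastur equation, so Theorem 1 applies with $\omega=0$ and $\bar\theta^4=\gamma\bar\sigma^4$. ∎

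As an example, take Setting 3 of [12]. There $c=10$ and $\theta_i=1$, with variance $0.01$ for 99% of the samples and $99.01$ for the rest. The true asymptotic subspace recovery is $0$, and the homoscedastic bound is $0.818$. Here $\kappa\approx9.703$, $s_*\approx2.917$ and $\Delta_*\approx1.638$, so (8) lowers the bound to less than $0.071$.

## 3. Impact of parameters

### 3.1. Impact of heterogeneity $\kappa$ on the phase transition

The bounds (8) vanish when $\sqrt c\,\theta_i^2\le s_*(\theta_i)$. Since $f_\theta(\sqrt c\,\theta^2)=\sqrt c\,\theta^2(1+\sqrt\gamma)^2$, nonzero recovery requires
$$\sqrt c\,\theta_i^2>\frac{\bar\sigma^2}2+\sqrt{\frac{\bar\sigma^4}4+\frac{\kappa}{(1+\sqrt\gamma)^2}}.$$
For $\kappa=0$ this is the classical threshold. Any positive $\kappa$ raises it.

### 3.2. Impact of subspace amplitude $\theta_i$

Let $b<\infty$ and $\theta_i\to\infty$. Then $\rho_i=\theta_i^2+O(1)$, and (4) and (5) give
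$$r_i=a_{\theta_i}(\bar\sigma^2)-\frac{(1+2\gamma)\kappa}{\theta_i^4}+O(\theta_i^{-6}),\qquad \tilde r_i=\tilde a_{\theta_i}(\bar\sigma^2)-\frac{(2+\gamma)\kappa}{\theta_i^4}+O(\theta_i^{-6}). \tag{10}$$
The right sides of (8) have the same expansions. For every such noise law, Theorem 2 thus captures the leading term of the loss exactly.

### 3.3. Impact of the number of distributions $L$

Corollary 1 fails if (N1) is weakened to $L=n/q$, however large the fixed integer $q$ is. Take $n=d$ divisible by $q$, and split the features and the samples into matching blocks of size $q$. Let $\xi_j$ be $\pm\sqrt d$ times a coordinate vector, with a random sign and a coordinate chosen uniformly from the block of $j$. Then $\Sigma=T=I$.

The matrix $XX^*$ is diagonal, and $\mu$ is the Binomial$(q,1/q)$ law. It has mean $1$ and second moment $2-1/q$. Hence $\|X\|^2\le q$ and $s(\lambda)=1-1/(q\lambda)+O(\lambda^{-2})$. For large $\theta_1$, the calculation in Sections 4.5 and 4.6 does not use the sign of $s'$. With $k=1$ it gives
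$$|\langle\hat u_1,u_1\rangle|^2\to a_{\theta_1}(1)+\frac{3}{q\theta_1^4}+O(\theta_1^{-6}),$$
which exceeds the white noise value.

### 3.4. Impact of alignment with the subspace

The subspace cannot be allowed to align with the noise. Gaussian noise with covariance $I+u_1u_1^*$ has $\bar\sigma^2=1$ and $\kappa=0$. With Gaussian coefficients, it is equivalent to white noise with $\theta_1^2$ increased by one, which improves the recovery of $u_1$.

## 4. Proof of Theorem 1

The proof has six parts. Sections 4.1 and 4.2 describe the noise by a matrix equation. Sections 4.3 and 4.4 derive (4) from that equation. Sections 4.5 and 4.6 pass to PCA.

We write $\|\cdot\|_1$ for the trace norm, $\operatorname{Im}C=(C-C^*)/(2i)$, and $\langle C\rangle=d^{-1}\operatorname{tr}C$ for $d\times d$ matrices. For $\zeta$ in the upper half-plane $\mathbb C^+$, put
$$\varphi(\zeta)=\frac{1+h(\zeta^2)}\zeta,\qquad \tilde\varphi(\zeta)=\frac{1+\gamma h(\zeta^2)}\zeta .$$
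These are the integrals of $\zeta/(\zeta^2-t)$ against the limiting eigenvalue distributions of $XX^*$ and $X^*X$. Both therefore have negative imaginary part, and the denominator in (3) has no zeros off $[0,b]$. At $\lambda=\zeta^2$ we have $g=1/(\varphi\tilde\varphi)$.

### 4.1. Reduce to diffuse noise

Suppose that the samples are independent. By (1) the measures $\nu_n$ are uniformly integrable, that is,
$$\lim_{R\to\infty}\limsup_{n}\frac1d\sum_j\mathbb E\|x_j\|^2\mathbf 1\{\|x_j\|^2>R\}=0. \tag{11}$$
Call a unit vector $w$ *$\epsilon$-heavy* if $\sum_j\Pr(|w^*x_j|>\epsilon)>\epsilon$. Call the noise *diffuse* if, for every $\epsilon>0$, the largest orthonormal family of $\epsilon$-heavy vectors has size $o(d)$.

**Lemma 1.** *The noise is diffuse under (N2). It is diffuse under (N1) if $b<\infty$.*

*Proof.* Under (N2), Markov's inequality bounds the sum by $O(\epsilon^{-p}n^{1-p/2})$, so eventually there are no heavy vectors.

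Assume (N1) and $b<\infty$. Put $W=XX^*$ and $W_R=\sum_jx_jx_j^*\mathbf 1\{\|x_j\|^2\le R\}$. Independence gives $\mathbb E\langle W_R^2\rangle\le K^2+RK$. Since $(t-A)_+\le t^2/(4A)$ for $A>0$,
$$\mathbb E\langle(W-A)_+\rangle\le\frac{K^2+RK}{4A}+\mathbb E\langle W-W_R\rangle .$$
By (11), the measures $\mu_n$ are uniformly integrable. Hence
$$\mathbb E\langle(W-b)_+\rangle\to0. \tag{12}$$

Suppose that along a subsequence there are at least $\delta d$ orthonormal $\epsilon$-heavy vectors $w_a$, with $\delta,\epsilon>0$ fixed. Put $p_{aj}=\Pr(|w_a^*x_j|>\epsilon)$ and fix an integer $q$ with $q\epsilon^2\ge b+1$. Group the samples by distribution, and discard the groups with fewer than $q$ members.

At most $qL=o(n)$ samples are discarded. Since $\sum_ap_{aj}\le\epsilon^{-2}\mathbb E\|x_j\|^2$, they contribute $o(d)$ to $\sum_{a,j}p_{aj}$, by (11). So for all but $o(d)$ indices $a$, the sum of $p_{aj}$ over the retained samples exceeds $\epsilon/2$.

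From the retained samples form $q$ disjoint batches, each containing at least a fraction $1/(2q)$ of every retained group. For each of the indices $a$ just described, every batch has $\sum_jp_{aj}\ge\epsilon/(4q)$. With probability at least $p_0=(1-e^{-\epsilon/(4q)})^q$, every batch therefore contains a sample with $|w_a^*x_j|>\epsilon$. On that event $w_a^*Ww_a\ge b+1$. By Jensen's inequality,
$$\mathbb E\langle(W-b)_+\rangle\ge\frac1d\sum_a\mathbb E(w_a^*Ww_a-b)_+\ge\{\delta-o(1)\}p_0 .$$
This contradicts (12). ∎

### 4.2. Obtain a matrix equation

In Sections 4.2–4.4 we assume either (N3), or independent samples with diffuse noise. By Lemma 1 this covers part (a).

**Lemma 2.** *For each $n$ there is a deterministic $d\times d$ matrix function $M$, analytic on $\mathbb C^+$ with $\operatorname{Im}M<0$, such that*
$$M^{-1}=\zeta-\mathbb E(X\tilde MX^*),\qquad\text{where}\qquad \tilde M^{-1}=\zeta-\mathcal P(X^*MX). \tag{13}$$
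*For $\tau\ge3K$ we have $M(i\sqrt\tau)=-i\sqrt\tau\,Q$ with $Q>0$. Moreover $\langle M(\zeta)\rangle\to\varphi(\zeta)$ on $\mathbb C^+$.*

In terms of $Q$, equation (13) reads
$$Q=F(Q):=\{\tau+\Lambda(Q)\}^{-1},\qquad \Lambda(Q)=\mathbb E\big[X\{I+\mathcal P(X^*QX)\}^{-1}X^*\big]. \tag{14}$$
For $Q\ge0$ we have $0\le\Lambda(Q)\le\Sigma$, and so $(\tau+K)^{-1}\le F(Q)\le\tau^{-1}$.

*Proof under (N3).* We use the following known facts. Let $\mathcal H$ be a centered self-adjoint Gaussian matrix. Replace its underlying independent Gaussian variables by free semicircular ones, and let $G_{\rm free}(\zeta)$ be the matrix-valued expected resolvent of the resulting operator. Then $G_{\rm free}^{-1}=\zeta-\mathbb E(\mathcal HG_{\rm free}\mathcal H)$ by [10]. By [3, Theorem 2.8],
$$\|\mathbb E(\zeta-\mathcal H)^{-1}-G_{\rm free}(\zeta)\|\le\|\operatorname{Cov}(\mathcal H)\|\,\|\mathbb E\mathcal H^2\|\,(\operatorname{Im}\zeta)^{-5},$$
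where $\operatorname{Cov}(\mathcal H)$ is the covariance matrix of the entries.

Apply this to $\mathcal H=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}$. The right side tends to zero by (N3) and (1). Changing the sign of all the semicircular variables preserves their law, so $G_{\rm free}$ is block diagonal. Its two blocks are $M$ and $\tilde M$. The first is the expectation of $\zeta(\zeta^2-X_{\rm free}X_{\rm free}^*)^{-1}$, which gives $Q>0$.

*Proof for independent samples.* Here $\Lambda(Q)=\sum_j\mathbb E\{x_jx_j^*/(1+x_j^*Qx_j)\}$. Fix $\tau\ge3K$.

**Existence.** If $Q'\ge0$ and $Q\ge(\tau+K)^{-1}$, then
$$\|F(Q')-F(Q)\|_1\le\frac1{\tau^2}\sum_j\mathbb E\frac{\|x_j\|^2\,x_j^*|Q'-Q|x_j}{1+x_j^*Qx_j}\le\frac{(\tau+K)K}{\tau^2}\|Q'-Q\|_1\le\frac12\|Q'-Q\|_1. \tag{15}$$
So the iterates of $F$ converge to a fixed point $Q$. Now iterate (13), starting from $M=0$. The iterates are analytic on $\mathbb C^+$, have nonpositive imaginary part, and have norm at most $1/\operatorname{Im}\zeta$. They converge at $\zeta=i\sqrt\tau$ for all $\tau\ge3K$, and hence on $\mathbb C^+$ by Vitali's theorem. The limit solves (13) by dominated convergence, and (13) forces $\operatorname{Im}M<0$.

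**Truncation.** Choose $\epsilon_n\to0$ so slowly that a maximal orthonormal family of $\epsilon_n$-heavy vectors has size $o(d)$. Let $\Pi$ project onto its orthogonal complement. Put $R_n=\epsilon_n^{-1/5}$ and $\check x_j=\Pi x_j\mathbf 1\{\|x_j\|^2\le R_n\}$. The range of $\Pi$ contains no heavy vector, so for every $w$,
$$\sum_j\mathbb E|w^*\check x_j|^4\le\delta_n\|w\|^4,\qquad \delta_n=K\epsilon_n^2+R_n^2\epsilon_n,\qquad R_n^2\delta_n\to0. \tag{16}$$
By (11) and $\|\Sigma\|\le K$, we have $\sum_j\mathbb E\|x_j-\check x_j\|^2=o(d)$. The Cauchy–Schwarz inequality then gives
$$\sum_j\mathbb E\|x_jx_j^*-\check x_j\check x_j^*\|_1=o(d). \tag{17}$$

**Concentration.** Let $G=(\tau+\sum_j\check x_j\check x_j^*)^{-1}$ and $\bar G=\mathbb EG$. Let $G_j$ be the same resolvent with sample $j$ omitted, and put $q_j=\check x_j^*G_j\check x_j$. Then $G_j-G=G_j\check x_j\check x_j^*G_j/(1+q_j)$.

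Fix a unit vector $w$ and put $\alpha_j=\check x_j^*G_jw$. If $\check x_j'$ is an independent copy of $\check x_j$, then
$$\check x_j'^*G_jw=\check x_j'^*Gw+\alpha_j\,\frac{\check x_j'^*G_j\check x_j}{1+q_j}.$$
The left side has the law of $\alpha_j$. Also $\|G_j\check x_j\|/(1+q_j)\le1/(2\sqrt\tau)$. Integrating first over $\check x_j'$ and using (16), the last term has $L^4$ norm at most $\|\alpha_j\|_{L^4}/2$ once $\delta_n\le\tau^2$. Therefore
$$\sum_j\mathbb E|\alpha_j|^4\le16\sum_j\mathbb E|\check x_j'^*Gw|^4\le16\delta_n/\tau^4 .$$
Since $0\le w^*(G_j-G)w\le|\alpha_j|^2$, the Efron–Stein inequality gives $\operatorname{Var}(w^*Gw)\le16\delta_n/\tau^4$. Hence, for all $j$ and all unit $w$,
$$\mathbb E|w^*(G_j-\bar G)w|\le8\sqrt{\delta_n}/\tau^2. \tag{18}$$

**Approximation.** Take expectations in the identity
$$I=\tau G+\sum_j\frac{\check x_j\check x_j^*G_j}{1+q_j}.$$
Replace $q_j$ by $\check x_j^*\bar G\check x_j$. By (18), applied conditionally on $\check x_j$, the total error in trace norm is $O(\sqrt{\delta_n}\sum_j\mathbb E\|\check x_j\|^4)=O(\sqrt{\delta_n}R_nd)=o(d)$. Each expectation now factors by independence. Replacing $\mathbb EG_j$ by $\bar G$ costs $O(\sqrt{\delta_n}\,d)$, again by (18). Thus
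$$\|I-\{\tau+\check\Lambda(\bar G)\}\bar G\|_1=o(d),$$
where $\check\Lambda$ is defined from the $\check x_j$. For each fixed $R$,
$$\|\Lambda(\bar G)-\check\Lambda(\bar G)\|_1\le\Big(1+\frac R\tau\Big)\sum_j\mathbb E\|x_jx_j^*-\check x_j\check x_j^*\|_1+\sum_j\mathbb E\|x_j\|^2\mathbf 1\{\|x_j\|^2>R\}.$$
The left side is therefore $o(d)$, by (11) and (17). It follows that $\|F(\bar G)-\bar G\|_1=o(d)$, and (15) gives $\|\bar G-Q\|_1=o(d)$.

Finally, (17) and the resolvent identity show that $\langle\bar G\rangle-\mathbb E\langle(\tau+XX^*)^{-1}\rangle\to0$. So $\langle M\rangle\to\varphi$ at $i\sqrt\tau$ for every $\tau\ge3K$. Vitali's theorem extends this to $\mathbb C^+$. ∎

### 4.3. Find the first two moments of $\mu$

Let $m_1$ and $m_2$ be these moments. Fatou's lemma gives $m_1\le\bar\sigma^2$. We show that
$$m_1=\bar\sigma^2,\qquad m_2=(1+\gamma)\bar\sigma^4+\kappa. \tag{19}$$
Write $\Lambda=\Lambda(Q)$ and $\Gamma=\mathcal P(X^*QX)$. By (14),
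$$\tau^2\langle Q\rangle-\tau+\langle\Sigma\rangle=\langle\Sigma-\Lambda\rangle+\langle\Lambda^2Q\rangle. \tag{20}$$
The map $\mathcal P$ preserves positivity, and
$$\mathbb E\operatorname{tr}\{B\,\mathcal P(C)\}=\mathbb E\operatorname{tr}(BC)\qquad\text{whenever }\mathcal P(B)=B. \tag{21}$$
Consequently
$$\langle\Sigma-\Lambda\rangle=\frac1n\mathbb E\operatorname{tr}\{T\Gamma(I+\Gamma)^{-1}\},\qquad \frac dn\frac{T}{\tau+K}\le\Gamma\le\frac dn\frac T\tau .$$

Put $e(\tau)=\int\gamma t^2(\tau+\gamma t)^{-1}\nu(dt)$. The function $t/(1+t)$ is operator monotone and the $\nu_n$ are uniformly integrable. So all limit points of $\langle\Sigma-\Lambda\rangle$ lie in $[e(\tau+K),e(\tau)]$. Also $0\le\langle\Sigma^2\rangle-\langle\Lambda^2\rangle\le2K\langle\Sigma-\Lambda\rangle$. With $S_2=\lim\langle\Sigma^2\rangle$, letting $n\to\infty$ in (20) gives
$$e(\tau+K)+\frac{S_2-2Ke(\tau)}{\tau+K}\le\bar\sigma^2-m_1+\int\frac{t^2\mu(dt)}{\tau+t}\le e(\tau)+\frac{S_2}\tau .$$
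As $\tau\to\infty$ we have $e(\tau)\to0$, so $m_1=\bar\sigma^2$. Multiplying by $\tau$ and using monotone convergence gives $m_2=S_2+\gamma\int t^2\nu(dt)$. This is (19), including the case $\kappa=\infty$.

### 4.4. Show that $s-\bar\sigma^2$ is a Stieltjes transform

This is the key step. Fix $\zeta\in\mathbb C^+$ and let $\eta=\operatorname{Im}\zeta$. Define the positive definite matrices
$$N=-\frac{\operatorname{Im}M}\eta,\qquad \tilde N=-\frac{\operatorname{Im}\tilde M}\eta,\qquad H=I+\mathbb E(X\tilde NX^*),\qquad \tilde H=I+\mathcal P(X^*NX).$$
By (13), $\operatorname{Im}(M^{-1})=\eta H$ and $\operatorname{Im}(\tilde M^{-1})=\eta\tilde H$. Hence
$$N=MHM^*,\qquad \tilde N=\tilde M\tilde H\tilde M^*. \tag{22}$$
Put $\varphi_n=\langle M\rangle$, $\tilde\varphi_n=n^{-1}\mathbb E\operatorname{tr}\tilde M$ and $h_n=d^{-1}\mathbb E\operatorname{tr}(MX\tilde MX^*)$. Equations (13) and (21) give
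$$\zeta\varphi_n=1+h_n,\qquad \zeta\tilde\varphi_n=1+\frac dnh_n .$$
By Lemma 2, $(\varphi_n,\tilde\varphi_n,h_n)\to(\varphi,\tilde\varphi,h)$, where $h=h(\zeta^2)$.

We can write $dh_n=\mathbb E\operatorname{tr}(C_1C_2)$ with
$$C_1=H^{-1/2}X\tilde M\tilde H^{1/2},\qquad C_2=\tilde H^{-1/2}X^*MH^{1/2}.$$
By (21) and (22),
$$\mathbb E\|C_1\|_F^2=\operatorname{tr}\{H^{-1}(H-I)\},\qquad \mathbb E\|C_2\|_F^2=\mathbb E\operatorname{tr}\{\tilde H^{-1}(\tilde H-I)\}.$$
The Cauchy–Schwarz inequality gives
$$d^2|h_n|^2\le(d-\operatorname{tr}H^{-1})(n-\mathbb E\operatorname{tr}\tilde H^{-1}).$$
Applied to the factorization $M=(MH^{1/2})H^{-1/2}$ and its analogue for $\tilde M$, it also gives
$$|\operatorname{tr}M|^2\le\operatorname{tr}N\,\operatorname{tr}H^{-1},\qquad |\mathbb E\operatorname{tr}\tilde M|^2\le\mathbb E\operatorname{tr}\tilde N\;\mathbb E\operatorname{tr}\tilde H^{-1}.$$
Combining the three inequalities and letting $n\to\infty$,
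$$\gamma|h|^2\le\Big(1-\frac{\eta}{\operatorname{Im}(1/\varphi)}\Big)\Big(1-\frac{\eta}{\operatorname{Im}(1/\tilde\varphi)}\Big). \tag{23}$$

Since $s=h/(\varphi\tilde\varphi)$, we have $\zeta-1/\varphi=s\tilde\varphi$ and $\zeta-1/\tilde\varphi=\gamma s\varphi$. The two factors in (23) are therefore
$$\frac{|\varphi|^2\operatorname{Im}(s\tilde\varphi)}{\operatorname{Im}\varphi}\qquad\text{and}\qquad\frac{\gamma|\tilde\varphi|^2\operatorname{Im}(s\varphi)}{\operatorname{Im}\tilde\varphi}.$$
As $\operatorname{Im}\varphi\operatorname{Im}\tilde\varphi>0$, inequality (23) becomes
$$0\le\operatorname{Im}(s\varphi)\operatorname{Im}(s\tilde\varphi)-|s|^2\operatorname{Im}\varphi\operatorname{Im}\tilde\varphi=\operatorname{Im}s\,\operatorname{Im}(s\varphi\tilde\varphi)=\operatorname{Im}s\,\operatorname{Im}h .$$
The first equality holds for any three complex numbers, as one sees by splitting $s$ into real and imaginary parts. By (19), $\mu\neq\delta_0$, so $\operatorname{Im}h(\lambda)<0$ on $\mathbb C^+$. We conclude that
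$$\operatorname{Im}s(\lambda)\le0\qquad\text{for all }\lambda\in\mathbb C^+. \tag{24}$$

Next, $-\tau h(-\tau)=m_1-\int t^2(\tau+t)^{-1}\mu(dt)$. Inserting this in (3) and using (19) shows that, as $\tau\to\infty$,
$$s(-\tau)\to\bar\sigma^2,\qquad \tau\{\bar\sigma^2-s(-\tau)\}\to m_2-(1+\gamma)m_1^2=\kappa. \tag{25}$$
By (24) and Nevanlinna's representation theorem, there are $c_0\in\mathbb R$, $c_1\ge0$ and a positive measure $\omega$ such that
$$-s(\lambda)=c_0+c_1\lambda+\int\Big(\frac1{t-\lambda}-\frac t{1+t^2}\Big)\omega(dt).$$
The function $s$ is analytic and real at real points outside $[0,b]$, so $\omega$ is supported in $[0,b]$. The first limit in (25) and monotone convergence force $c_1=0$ and $\int t(1+t^2)^{-1}\omega(dt)=c_0+\bar\sigma^2$. This gives (4). The second limit shows that $\omega$ has mass $\kappa$. If $b<\infty$, then $\kappa<\infty$ by (19). Part (a) is proved.

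### 4.5. Obtain the spectral measure of the signal

We return to all the noise of Section 2.1, and follow the resolvent calculation of [7]. Let $\mathcal H_X=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}$, define $\mathcal H_Y$ in the same way, and put $\mathcal U=\operatorname{diag}(U,V)$. Two facts hold almost surely, whether or not $\mu_n$ converges.

**Property 1.** For each monotone Lipschitz $\chi:[0,\infty)\to[0,1]$, the sum $\operatorname{tr}\chi\{(XX^*)^{1/2}\}$ is eventually within $n^{2/3}$ of its mean.

For independent samples, changing one column changes the sum by at most one, by interlacing. McDiarmid's inequality then applies. Under (N3), the sum is an $O(\sqrt d)$-Lipschitz function of independent standard Gaussian variables, and Gaussian concentration applies. In both cases the failure probabilities are summable. Using countably many $\chi$, we see that the empirical spectrum of $XX^*$ has the same weak limits as $\mu_n$.

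**Property 2.** We have $V^*V\to I$. For $\zeta$ in a countable dense subset of $\mathbb C^+$,
$$\mathcal U^*(\zeta-\mathcal H_X)^{-1}\mathcal U-\operatorname{diag}(\hat\varphi_1I_k,\hat\varphi_2I_k)\to0,$$
where $\hat\varphi_1,\hat\varphi_2$ are the normalized traces of the two diagonal blocks of the resolvent.

To see this, condition on $X$ and write $U$ as an orthonormalized Gaussian matrix. The linear and quadratic forms involved then have fourth central moments $O(n^{-2})$; see [2, Lemma B.26]. The Borel–Cantelli lemma gives the claim.

Define the matrix-valued measure $\Omega_n(B)=2\,\mathcal U^*\mathbf 1_B(\mathcal H_Y)\,\mathcal U$. For $B\subset(0,\infty)$,
$$\Omega_n(B)=\sum_{l:\hat\theta_l\in B}\begin{pmatrix}U^*\hat u_l\\V^*\hat v_l\end{pmatrix}\begin{pmatrix}U^*\hat u_l\\V^*\hat v_l\end{pmatrix}^* . \tag{26}$$
We have $\mathcal H_Y=\mathcal H_X+\mathcal U\mathcal T\mathcal U^*$ with $\mathcal T=\begin{pmatrix}0&\Theta\\\Theta&0\end{pmatrix}$. The resolvent identity and the two properties give
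$$\mathcal U^*(\zeta-\mathcal H_Y)^{-1}\mathcal U\to\{\operatorname{diag}(I_k/\varphi,I_k/\tilde\varphi)-\mathcal T\}^{-1}.$$
The matrix in braces is invertible because its imaginary part is positive definite. After pairing the coordinates of $u_i$ and $v_i$, the limit is the direct sum of the blocks
$$\frac1{g(\zeta^2)-\theta_i^2}\begin{pmatrix}1/\tilde\varphi&\theta_i\\\theta_i&1/\varphi\end{pmatrix}. \tag{27}$$
Each block is asymptotic to $I/\zeta$ as $\zeta\to i\infty$, so no mass escapes. By the Stieltjes continuity theorem and polarization, $\Omega_n$ converges weakly to a direct sum of $2\times2$ measures $\Omega^{(i)}$, where $\Omega^{(i)}/2$ has transform (27).

Suppose that $b<\infty$. By (19), $b>0$. On $(\sqrt b,\infty)$ the block (27) is real and analytic, except for a pole at $\sqrt{\rho_i}$ when $\theta_i>\bar\theta$. So $\Omega^{(i)}$ can charge $[\sqrt b,\infty)$ only at $\sqrt b$ and at this pole. For $\lambda_0\ge b$, multiply (27) by $2(\zeta-\sqrt{\lambda_0})$ and let $\zeta\downarrow\sqrt{\lambda_0}$. This gives
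$$\Omega^{(i)}(\{\sqrt{\lambda_0}\})=\lim_{\lambda\downarrow\lambda_0}\frac{\lambda-\lambda_0}{g(\lambda)-\theta_i^2}\begin{pmatrix}\{1+\gamma h(\lambda)\}^{-1}&\theta_i/\sqrt\lambda\\\theta_i/\sqrt\lambda&\{1+h(\lambda)\}^{-1}\end{pmatrix}. \tag{28}$$
The limit is zero unless $g(\lambda_0^+)=\theta_i^2$. In that case the scalar factor tends to $1/g'(\lambda_0^+)$.

It remains to compute $g'$. For $\lambda>b$ and $\theta^2=g(\lambda)$, definition (3) gives $h=s/\theta^2$ and
$$\lambda=g+(1+\gamma)s+\gamma s^2/g=f_\theta\{s(\lambda)\}. \tag{29}$$
Differentiating in $\lambda$,
$$(1-\gamma h^2)g'=1-(1+\gamma+2\gamma h)s'=1-f_\theta'(s)s'=:\Delta(\lambda).$$
By (4), $\Delta\ge1$, and so $\gamma h^2<1$. Both $h$ and $-s'$ are nonincreasing, so $g'$ is nonincreasing and $g'(b^+)\in(0,\infty]$ exists. Moreover
$$\frac1{(1+\gamma h)g'}=\frac{a_\theta(s)}{\Delta},\qquad \frac1{(1+h)g'}=\frac{\tilde a_\theta(s)}{\Delta}. \tag{30}$$
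For $\theta_i>\bar\theta$, equations (28)–(30) give $\rho_i=f_{\theta_i}(s_i)$ and
$$\Omega^{(i)}(\{\sqrt{\rho_i}\})=\begin{pmatrix}r_i&\sqrt{r_i\tilde r_i}\\\sqrt{r_i\tilde r_i}&\tilde r_i\end{pmatrix},\qquad r_i,\tilde r_i>0. \tag{31}$$

### 4.6. Express the asymptotic recoveries

**The first $m$ components.** Let $m=o(d)$. Since $Y-X$ has rank at most $k$, interlacing gives $\liminf\hat\theta_m^2\ge b$. By (26) and the portmanteau theorem,
$$\limsup\mathcal R_i(m)\le\Omega^{(i)}_{11}([\sqrt b,\infty)),\qquad \limsup\tilde{\mathcal R}_i(m)\le\Omega^{(i)}_{22}([\sqrt b,\infty)). \tag{32}$$
The right sides are zero if $b=\infty$. By (28) they are also zero if $\theta_i<\bar\theta$. This proves (c).

Let $\theta_i>\bar\theta$ and fix $b'\in(b,\rho_i)$. By Property 1 and interlacing, there is a deterministic $m=o(d)$ such that eventually at most $m$ of the $\hat\theta_l^2$ exceed $b'$. For this $m$, (26) and (31) give lower bounds matching (32). Thus $\mathcal R_i(m)\to r_i$ and $\tilde{\mathcal R}_i(m)\to\tilde r_i$.

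If $b'$ differs from all the $\rho_j$, then $\Omega_n((\sqrt{b'},\infty))$ converges to a matrix of rank at least $i$. By (26), eventually at least $i$ of the $\hat\theta_l^2$ exceed $b'$. Hence
$$\liminf\hat\theta_i^2\ge\rho_i\quad\text{if }\theta_i>\bar\theta,\qquad\qquad \liminf\hat\theta_i^2\ge b\quad\text{always}. \tag{33}$$

**Counting outliers.** Let $\lambda>\limsup\|X\|^2$ differ from all the $\rho_j$, and let $k'$ of the $\rho_j$ exceed $\lambda$. We claim that eventually exactly $k'$ of the $\hat\theta_l^2$ exceed $\lambda$. By (33) there are at least $k'$.

If there were more along a subsequence, the span of the corresponding $\hat u_l$ would contain a unit vector $w$ orthogonal to $u_1,\dots,u_{k'}$. For $j>k'$ we have $\Omega^{(j)}([\sqrt\lambda,\infty))=0$, so $\langle w,u_j\rangle\to0$. Then $\sqrt\lambda<\|Y^*w\|\le\|X\|+o(1)$, a contradiction. The claim gives the limits of $\hat\theta_i^2$ in (b) and (d).

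**Individual components.** Under the norm condition in (b), a small interval around $\rho_i$ eventually contains exactly the $\hat\theta_l^2$ with $l\in J$. For $j\notin J$, the measure $\Omega^{(j)}$ has no mass near $\sqrt{\rho_i}$, so the inner products with $u_j$ and $v_j$ vanish.

Let $A=(u_j^*\hat u_l)_{j,l\in J}$ and $B=(v_j^*\hat v_l)_{j,l\in J}$. By (26) and (31),
$$AA^*\to r_iI,\qquad BB^*\to\tilde r_iI,\qquad AB^*\to\sqrt{r_i\tilde r_i}\,I .$$
These matrices are square and eventually have bounded inverses. So $A^*A$, $B^*B$ and $B^*A$ have the same three limits. Their diagonal entries give (6), which completes (b).

In case (d), $\hat\theta_i\to\sqrt b$. The upper limits of $|\langle\hat u_i,u_j\rangle|^2$ and $|\langle\hat v_i,v_j\rangle|^2$ are thus bounded by the diagonal entries of $\Omega^{(j)}(\{\sqrt b\})$. By (28) these vanish if $\theta_j\ne\bar\theta$ or if $g'(b^+)=\infty$. ∎

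## 5. Proof of Theorem 2

Work on the almost sure event where Properties 1 and 2 hold. Every subsequence has a further subsequence along which $\mu_n$ converges, and Section 4 applies along it. We may therefore assume that $\mu_n\to\mu$.

If $b=\infty$, then (32) and (33) show that both recoveries vanish and $\hat\theta_i\to\infty$. By Theorem 1(a), this is the only possibility when $\kappa=\infty$.

Let $b<\infty$. Take $\lambda>b$, and put $\theta^2=g(\lambda)$, $s=s(\lambda)$ and $s_*=s_*(\theta)$. Since $\omega$ is positive and supported in $[0,b]$, equations (4) and (29) give
$$s-\bar\sigma^2\ge\frac\kappa\lambda=\frac{\kappa}{f_\theta(s)} .$$
Hence $s\ge s_*$. If $\kappa>0$, the Cauchy–Schwarz inequality gives
$$-s'(\lambda)=\int\frac{\omega(dt)}{(\lambda-t)^2}\ge\frac{(s-\bar\sigma^2)^2}\kappa\ge\frac{(s_*-\bar\sigma^2)^2}{\kappa}=\frac{\kappa}{f_\theta(s_*)^2}.$$
The resulting bound on $-s'$ is trivial if $\kappa=0$.

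The functions $f_\theta$ and $f_\theta'$ are increasing, while $a_\theta$ and $\tilde a_\theta$ are nonincreasing. Therefore $\Delta(\lambda)\ge\Delta_*(\theta)$ and
$$\frac{a_\theta(s)}{\Delta(\lambda)}\le\frac{a_\theta(s_*)}{\Delta_*(\theta)},\qquad \frac{\tilde a_\theta(s)}{\Delta(\lambda)}\le\frac{\tilde a_\theta(s_*)}{\Delta_*(\theta)},\qquad \lambda\ge f_\theta(s_*). \tag{34}$$

If $\theta_i<\bar\theta$, the right sides of (32) vanish. Otherwise, (28) and (30) identify them with the limits of the first two left sides of (34) as $\lambda\downarrow\rho_i$, or as $\lambda\downarrow b$ when $\theta_i=\bar\theta$. In both limits $\theta\to\theta_i$. Since $s_*$ is continuous, (8) follows.

Finally, every $\lambda$ above the lower bound in (33) has $g(\lambda)>\theta_i^2$. By the last inequality in (34), every such $\lambda$ is at least $\min_{\theta\ge\theta_i}f_\theta\{s_*(\theta)\}$. This proves (9). ∎

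## 6. Discussion and extensions

The conclusion of [12], that average noise variance gives an optimistic picture of PCA, extends far beyond samplewise heteroscedasticity. It holds for arbitrary variance profiles, for correlated Gaussian noise, and for independent samples from $o(n)$ arbitrary distributions. In every case the cause is the same: the effective variance exceeds the average variance by the Stieltjes transform of a positive measure of mass $\kappa$.

Several questions remain. The bounds of Theorem 2 are exact for $\kappa=0$ and give the leading loss for strong signals, but we do not claim that they are optimal for every $\kappa$ and $\theta_i$. Finding the optimal bounds would require knowing which measures $\omega$ can occur. Our results give no rates of convergence. It would also be useful to treat dependent non-Gaussian samples. Section 4.4 uses little more than the form of equation (13), so the main task there is to establish such an equation.
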